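# About the organized states of the Kohonen algorithm: folded or unfolded?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask what an organized state of a large Kohonen network looks like from afar. Organization is taken in the sense of Fort and Pagès, with neighbouring Voronoï cells required to share a facet, and we determine all the continuous uniform limits of organized states on cubic unit sets. In dimension $d\le 2$ they are exactly the uniform limits of embeddings, except when an edge count forbids organization altogether. In dimension $d\ge3$ every continuous map is a limit, folded or not, whatever the dimension and the norm of the unit set. The reason is that, for $d\geq 3$, the points of any locally finite family can be moved by at most $C(d)\,r$ so that any two which were within distance $r$ become Voronoï-neighbours. The results concern the states, not the dynamics.

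## Introduction

Fort and Pagès [6] call a state *organized* when adjacent units have touching Voronoï cells. Adjacency is defined by a norm on the unit set, through its minimal bases. This weakens the topology preservation of Villmann, Der and Martinetz [13]; see [3] for a survey. In dimension 1 the organized states are the monotone ones, so that the local condition forces the network to be unfolded.

Two questions then arise. First, which global shapes does the definition allow in higher dimension? Second, it is observed in [6], after [13], that the planar grid does not achieve *optimal* organization for the $\ell^\infty$-norm, which would require 8 touching neighbours. Is there a similar geometric obstruction for the 26 neighbours of a grid filling $\mathbb R^3$?

The closest earlier results concern neighbourly families. Tietze [12] built arbitrarily many convex polyhedra in $\mathbb R^3$ touching pairwise along facets. Dewdney and Vranch [4] and Seidel [11] obtained such families as Voronoï cells of points on the moment curve. Erickson [5] used a helix, which realizes every finite-range topology on $\mathbf Z$. So organized states always exist when $d\ge3$. But these states lie on one special curve, and say nothing about the shapes that a network can take.

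Our aim is to obtain the same abundance of neighbours *everywhere in space at once*, with each point kept near a prescribed position. From [5] we borrow the use of spheres tangent to a curve at two points. The planar case relies on Gromov's convex integration [7].

## 1 About the notion of limit shape

### 1.1 Strict organization

A *state* is a locally finite family $(x_i)_{i\in\mathbf I}$ of pairwise distinct points of $\mathbb R^d$. The Euclidean norm is denoted by $|\cdot|$.

Let $\|\cdot\|$ be a norm on $\mathbb R^k$. As in [6], a basis of $\mathbf Z^k$ is *minimal* if it minimizes the largest norm of its vectors. Let $S$ be the finite symmetric set of the vectors belonging to some minimal basis, and let $\mathbf I_n:=\{0,\dots,n\}^k$.

**Definition 1** *(a) Two distinct units $i,j$ are strict neighbours if some point $w$, called a witness, satisfies*
$$|w-x_i|=|w-x_j|<|w-x_l|\quad\text{for all } l\ne i,j.$$
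*Equivalently, their Voronoï cells share a facet.*

*(b) A state on $\mathbf I_n$ is strictly organized if $i$ and $j$ are strict neighbours whenever $j-i\in S$.*

In [6] the closed cells are only required to meet. For points in general position the two conditions agree, so they differ on a Lebesgue-null set of states. The strict one is open. It discards degenerate states, such as those with all their points on a circle.

**Examples:** for the $\ell^p$-norms with $p<\infty$, $\#S=2k$. For the $\ell^\infty$-norm, $\#S=3^k-1$. The hexagonal topology has $k=2$ and $\#S=6$.

### 1.2 A definition for the limit shapes

**Definition 2** *A continuous map $f:[0,1]^k\to\mathbb R^d$ is a limit shape if there are strictly organized states $x^n$ on $\mathbf I_n$, for infinitely many $n$, such that $\max_i|x^n_i-f(i/n)|\to0$.*

**Theorem 1** *Fix $k$, $d$ and the norm.*

*(a) If $d\ge3$, every continuous map is a limit shape. For a Lipschitz map the error can be made $O(1/n)$.*

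*(b) If $k\le d\le2$ and $\#S\le6$, the limit shapes are exactly the uniform limits of continuous injective maps.*

*(c) In all the other cases there is no strictly organized state on $\mathbf I_n$ for large $n$.*

Part (a) is proved in sections 2 and 3, parts (b) and (c) in section 4. Both proofs use a classical fact due to Selling and Voronoï (see [2]).

**Lemma 1** *Let $v_1,\dots,v_{m+1}\in\mathbb R^m$ have sum $0$ and pairwise negative inner products, and let $\Lambda$ be the lattice they span. Set $v_J:=\sum_{l\in J}v_l$ for every nonempty proper set $J$ of indices.*

*(a) $j\cdot(j-v_J)>0$ for all $j\in\Lambda\setminus\{0,v_J\}$. That is, $v_J/2$ is a witness for $0$ and $v_J$.*

*(b) If the closed cells of $0$ and $v\in\Lambda\setminus\{0\}$ meet, then $v$ is one of the $v_J$.*

**Proof:** For $j=\sum j_lv_l$ and $j'=\sum j'_lv_l$ one has
$$j\cdot j'=\sum_{l<l'}|v_l\cdot v_{l'}|\,(j_l-j_{l'})(j'_l-j'_{l'}).$$
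With $j'=j-v_J$ every term is nonnegative, and they all vanish only if $j\in\{0,v_J\}$. This is (a).

In (b), the intersection of the two cells is convex and symmetric about $v/2$, so it contains $v/2$. Hence $j\cdot(j-v)\ge0$ for all $j\in\Lambda$. Take $j=v_J$, where $J$ is the set of indices of the largest coefficients of $v$. The formula forces the other coefficients to be smaller by exactly 1. □

## 2 A mathematical result in dimension $d\ge3$

**Theorem 2** *For every $d\ge3$ there is a constant $C=C(d)$ with the following property. Let $r>0$ and let $(y_i)_{i\in\mathbf I}$ be a locally finite family in $\mathbb R^d$, repetitions being allowed. Then there is a state $x$ such that*

- *$|x_i-y_i|\le Cr$ for all $i$;*
- *distinct units $i,j$ with $|y_i-y_j|\le r$ are strict neighbours, with a witness within $Cr$ of $y_i$.*

*If $\mathbf I=\mathbf Z^d$ and $y_i=i$, the state can be chosen periodic: $x_{i+Mj}=x_i+Mj$ for some integer $M\geq1$ and all $i,j$.*

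Theorem 1(a) follows by taking $y_i=f(i/n)$ and $r=\frac1n+\max_{j-i\in S}|y_i-y_j|$.

We need some notation. Write $\mathbb R^d=E\times\mathbb R$, where $E:=\{c:\ c_1+\dots+c_d=0\}$ and the second factor is the orthogonal line. Let $v_1,\dots,v_d$ be the projections on $E$ of the canonical basis. Lemma 1 applies to the lattice $\Lambda$ that they span. Let $P_a\subset E$ be the closed Voronoï cell of $a\in\Lambda$. If $P_a$ meets $P_b$, $b\neq a$, their common facet is called the *wall* $ab$. Its relative interior contains the midpoint $c_{ab}:=(a+b)/2$.

**Definition 3** *A needle is a pair $(p,u)$ made of a point and a nonzero vector. A frame is a locally finite family of needles with distinct points, invariant under a lattice of translations of rank $d$. Two needles $(p,u)$ and $(\tilde p,\tilde u)$ of a frame are linked if*

- *$u$, $\tilde u$ and $\tilde p-p$ are linearly independent;*
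- *$p$ and $\tilde p$ have a witness $w$, among the points of the frame, such that $(w-p)\cdot u=(w-\tilde p)\cdot\tilde u=0$.*

**Proposition 1** *Let $d\ge3$. There are a number $h_0>0$ and a frame $(p_{a,t},u_{a,t})_{a\in\Lambda,\,t\in\mathbf Z}$ such that:*

*(a) $p_{a,t}-(a,th_0)$ and $u_{a,t}$ are periodic functions of $(a,th_0)$, for a rank $d$ lattice of periods contained in $\mathbb Q^d$;*

*(b) distinct needles $(a,t)$ and $(b,t')$ are linked whenever $P_a\cap P_b\ne\emptyset$ and $|t-t'|\le1$.*

The proposition is proved in section 3. Below, "linked" refers to the pairs listed in (b), whose witnesses are chosen periodically.

**Proof of Theorem 2:**

**Step 1:** We first replace the needles by arcs.

**Lemma 2** *There is a periodic family of disjoint short arcs, one issuing from each point of the frame, with the following property. Any two distinct points lying on the same arc, or on the arcs of two linked needles, lie on a sphere whose closed ball contains no other point of any arc. The radii of these spheres are bounded.*

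**Proof:** Consider one needle in each orbit. We may assume that $p=0$ and $|u|=1$. Let $\Sigma$ be the section by $u^\perp$ of the closed Voronoï cell of $p$. It is a polytope of dimension $d-1\ge2$.

The witness of each link of $p$ is interior to a facet of $\Sigma$, so it is not a vertex. Hence the convex hull of $0$ and of these witnesses contains no vertex of $\Sigma$. We can therefore pick $o\in u^\perp$ outside this hull and interior to the cell of $p$. By separation there is $e\in u^\perp$ with $e\cdot o=1$ and $e\cdot w<1$ for all these witnesses $w$. Pick also $g\in u^\perp\setminus\{0\}$ with $g\cdot o=0$. Then $u,e,g$ are independent. Set
$$\gamma(t):=tu+\tfrac12t^2e+t^3g,\qquad \Phi(w,t):=|\gamma(t)|^2-2w\cdot\gamma(t).$$
Up to a constant, $\Phi(w,\cdot)$ is the squared distance from $w$ to $\gamma$. The arc is $\gamma([0,t_*])$, with $t_*$ small.

*Two linked arcs.* Take $\gamma(t_1)$ and $\tilde\gamma(t_2)$. We look for a centre equidistant from these two points and lying in both normal hyperplanes. These are three affine equations. For $t_1=t_2=0$ they have rank 3 and are solved by the witness $w$, so for small $t_*$ they have a solution near $w$. Since $\partial_t^2\Phi(w,0)=2(1-e\cdot w)>0$, the squared distance from this solution is strictly convex along each of the two arcs. So it is minimal only at the chosen points. The other arcs are farther by continuity.

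*One arc.* Take $t_1\ne t_2$. We ask the divided differences of $\Phi(w,\cdot)$ on $(t_1,t_1)$, $(t_1,t_1,t_2)$ and $(t_1,t_1,t_2,t_2)$ to vanish. At $t_1=t_2=0$ these affine equations read $w\cdot u=0$, $w\cdot e=1$, $w\cdot g=0$. They have rank 3 and are solved by $o$, so for small $t_*$ there is a solution $w$ near $o$. Newton's formula gives
$$\Phi(w,t)-\Phi(w,t_1)=(t-t_1)^2(t-t_2)^2\,\Phi(w,\cdot)[t_1,t_1,t_2,t_2,t].$$
Since $\Phi(o,t)=t^4|e/2+tg|^2$, the last factor is close to $|e|^2/4>0$. The other arcs are farther because $o$ is interior to the cell of $p$.

There are finitely many orbits of needles and of links, so one $t_*$ suits them all. □

**Step 2:** To $y=(y',y'')\in E\times\mathbb R$ assign the arc $(a,\lfloor y''/h_0\rfloor)$, where $a$ is the point of $\Lambda$ nearest to $y'$. Ties are broken lexicographically. This arc stays at a bounded distance from $y$.

Let $r_0>0$ be smaller than $h_0$ and than the least distance between two disjoint cells $P_a,P_b$. Points at distance at most $r_0$ then receive equal or linked arcs.

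Now dilate the whole picture by a rational factor in $[r/r_0,2r/r_0]$. Choose distinct points $x_i$, each on the arc assigned to $y_i$. Lemma 2 provides the witnesses, and all the distances involved are at most $C(d)r$.

Finally, the periods of the dilated frame include $M\mathbf Z^d$ for some $M$, and the assignment commutes with them. So for $y_i=i$ the points $x_i$ can be chosen periodically. □

## 3 The construction of the frame

We now prove Proposition 1. Above each $a\in\Lambda$ we place an almost vertical rod of needles. The hyperplanes normal to the needles of two adjacent rods must cross above the common wall, so the rods have to lean differently. They must also return to their initial position after one period. When $d=3$, this makes the relative slope change sign on each wall, and a separate device, the *flip*, is used at those moments.

Three small parameters are chosen in the order $\eta$, $h$, $\varepsilon$. The constants in $O(\eta)$ and $O(\eta^2)$ depend on none of them, while those in $O(h)$ may depend on $\eta$. For an affine function on $P_a$, such estimates refer to its coefficients in the variable $c-a$. All the choices are made $3\Lambda$-periodically.

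**Step 1: slopes.** Let $V$ be the finite-dimensional space of the families $F=(F_a)_{a\in\Lambda}$ of affine functions on $E$ such that

- $F_{a+v}(c+v)=F_a(c)$ for $v\in3\Lambda$;
- $F_a(c_{ab})=F_b(c_{ab})$ for every wall $ab$.

The *twist* of $F$ on the wall $ab$ is the linear part of the restriction of $F_b-F_a$ to that wall. It lies in a space of dimension $d-2$.

Here are some elements of $V$. Let $\phi:\mathbb R\to\mathbb R$ be continuous and 3-periodic, equal to an affine function $\phi_N$ on each interval $[N-\frac12,N+\frac12]$, $N\in\mathbf Z$. Its three jumps of slope are arbitrary, subject to having sum zero. For $i\ne j$ the difference $a_i-a_j$ is an integer, and we set $F_a(c):=\phi_{a_i-a_j}(c_i-c_j)$.

Let $b=a+v_J$. If $J$ does not separate $i$ from $j$, then $F_b=F_a$. If $i\in J$ and $j\notin J$, then $F_b-F_a$ is $(c-c_{ab})_i-(c-c_{ab})_j$ multiplied by the jump of slope at $a_i-a_j+\frac12$. So $F\in V$, and we obtain two facts.

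- *On a given wall, every twist is attained.* Indeed the forms $c_i-c_j$, for $i\in J$ and $j\notin J$, span the dual of $E$.
- *If $d=3$, the twists on two distinct walls of one cell are independent linear forms on $V$.* For non-parallel walls, use a pair $(i,j)$ separated by only one of them. For opposite walls, use two consecutive jumps of slope.

Pick a generic pair $F',F''\in V$ and set $F^\theta:=F'\cos\theta+F''\sin\theta$. If $d\ge4$, no twist of $F^\theta$ ever vanishes. If $d=3$, the twist on a given wall vanishes for exactly one value of $\theta$ modulo $\pi$, and changes sign there. These *critical angles* are distinct for two walls of the same cell.

Choose an even integer $T>0$ and a smooth nondecreasing function $\theta(s)$ with $\theta(s+T/2)=\theta(s)+\pi$. We require each critical angle to be taken exactly on an interval $[s_0-1,s_0+1]$ with $s_0\in\mathbf Z$, and the *windows* $[s_0-2,s_0+2]$ to be disjoint. We call $s_0$ a *critical time* of the walls concerned. For $d\ge4$ there are no windows.

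**Step 2: two auxiliary forms.** Let $Q$ be the convex hull of the vectors $v_J/2$. It is symmetric and contains no vertex of $P_0$. Pick $c^*$ in the interior of $P_0$ and outside $Q$. By separation there is a linear form $\alpha_0$ with $\alpha_0(c^*)=\frac12$ and $|\alpha_0|<\frac12$ on $Q$. Since $\dim E\ge2$, a small perturbation of $-\alpha_0$ gives a form $\alpha_1$, independent of $\alpha_0$, with $\alpha_1(c^*)=-\frac12$ and $|\alpha_1|<\frac12$ on $Q$. For $t\in\mathbf Z$, $\alpha_t$ stands for $\alpha_{t\bmod 2}$.

Fix $\delta>0$ so small that:

(U1) $|\alpha_t(c-a)|<\frac12$ on the closed $\delta$-ball around each $c_{ab}$;

(U2) this ball meets no cell other than $P_a$ and $P_b$, and no hyperplane of another wall of $P_a$; moreover the closed $\delta$-balls around $a\pm c^*$ are interior to $P_a$.

**Step 3: rods.** Suppose first that $d=3$. For each wall $ab$ and each of its critical times $s_0$, choose one of the two cells, say $P_b$, to perform the flip. This is done $T$-periodically. By Step 1, at most one wall of a given cell is critical in a given window.

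Take orthogonal affine coordinates $(\nu,\sigma)$ on $E$, with origin $b$, such that $\nu=1$ on the wall and $\sigma(c_{ab})=0$. Scale $\sigma$ so that the segment $\{\nu=1,\ |\sigma|\le1\}$ lies within $\delta/2$ of $c_{ab}$. On the wall,
$$F_b^{\theta(s)}-F_a^{\theta(s)}=\tau(s)\,\sigma ,$$
and we orient $\sigma$ so that $(s-s_0)\tau(s)\ge0$ in the window. Note that $\tau(s)\ne0$ for $1<|s-s_0|\le2$. Set
$$R_\pm:=\pm\eta^2(1-\nu+\eta\sigma)-\eta^3\nu,\qquad \beta:=-\eta^3(3\sigma+2\nu),\qquad K:=s_0+\eta F_b^{\theta(s_0)}.$$

Now let $d\ge3$ be arbitrary. Let $\rho$ be smooth with values in $[0,1]$, equal to 1 on $[-1,1]$ and supported in $(-2,2)$. Let $\chi\ge0$ be smooth, $T$-periodic, zero on the windows, with integral 1 over a period. For $b\in\Lambda$ define
$$L_b(s,c):=s+\eta F_b^{\theta(s)}(c)+\chi(s)\,q_b\cdot(c-b)+\sum\rho(s-s_0)\,R_{\operatorname{sign}(s-s_0)}(c).$$
The sum runs over the flips performed by $P_b$, and is empty if $d\ge4$. The vector $q_b\in E$ is chosen below.

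Set $z_b(s):=L_b(s,b)$. It does not depend on $q_b$. Between flips $z_b'=1+O(\eta)$, and at a flip $z_b$ jumps from $K(b)-\eta^2$ to $K(b)+\eta^2$. Define $\xi_b(s)\in E$, up to a constant, by
$$\xi_b'=-z_b'\,\nabla_cL_b\ \text{ between flips},\qquad \xi_b(s_0+)-\xi_b(s_0-)=-2\eta^2\,\nabla(K+\beta).$$

Since $F^{\theta(s+T/2)}=-F^{\theta(s)}$, the gradient $\nabla F_b^{\theta(s)}$ has mean zero. So the increment of $\xi_b$ over a period is $-q_b\int_0^T\chi z_b'+O(\eta^2)$, with a remainder independent of $q_b$. We choose $q_b=O(\eta^2)$ to cancel it. Then $\xi_b$ and $z_b(s)-s$ are $T$-periodic, and between flips
$$L_b=s+O(\eta),\qquad\partial_sL_b=1+O(\eta).\tag{1}$$

For $(c,\zeta)\in E\times\mathbb R$ put
$$D_b(s):=(\zeta-z_b(s))^2-2\,\xi_b(s)\cdot(c-b).$$
This will be the part of the squared distance to the rod that depends on $s$. The definition of $\xi_b$ gives
$$D_b'=2z_b'\,(L_b(s,c)-\zeta),\qquad D_b(s_0+)-D_b(s_0-)=4\eta^2\,(K(c)+\beta(c)-\zeta).\tag{2}$$

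**Step 4: sampling.** Let $1/h$ be a large integer and $s_t:=(t+\frac12)h$. The passage from $t$ to $t+1$ is a *flip step* of the rod $b$ if $P_b$ performs a flip in $(s_t,s_{t+1})$. Otherwise it is *regular*. Set
$$\ell_{b,t}(c):=L_b(s_t,c)+h\,\alpha_t(c-b).$$
By (2),
$$D_b(s_{t+1})-D_b(s_t)=2\,(z_b(s_{t+1})-z_b(s_t))\,(B_{b,t}(c)-\zeta),\tag{3}$$
where $B_{b,t}$ is an affine function. For a flip step, $B_{b,t}=K+\beta+O(h)$. For a regular step, $B_{b,t}$ is the mean of $L_b(s,\cdot)$ over $[s_t,s_{t+1}]$ with weight $z_b'$. In that case (1) yields
$$\begin{aligned}(\ell_{b,t}-B_{b,t})(c)&=h\,[\alpha_t(c-b)-\tfrac12+O(\eta)+O(h)],\\ (\ell_{b,t+1}-B_{b,t})(c)&=h\,[\alpha_{t+1}(c-b)+\tfrac12+O(\eta)+O(h)].\end{aligned}\tag{4}$$

**Step 5: the future witnesses.** For small $\eta$, then small $h$, we solve two kinds of systems.

**(A)** *For a wall $ab$ and $|t-t'|\le1$, the system*
$$|c-a|=|c-b|,\qquad\zeta=\ell_{a,t'}(c)=\ell_{b,t}(c)$$
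*has rank 3 and a solution with $|c-c_{ab}|<\delta$.*

Outside the windows of the critical times of this wall,
$$\ell_{b,t}-\ell_{a,t'}=\eta\,(F_b^{\theta(s_t)}-F_a^{\theta(s_t)})+O(\eta^2)+O(h).$$
The function in brackets vanishes at $c_{ab}$, and its twist is bounded away from zero. So there is a solution within $O(\eta)+O(h)$ of $c_{ab}$, and the rank is 3.

In such a window, let $P_b$ be the cell performing the flip. Then $L_a$ has no flip term and $\chi=0$. On the wall, with $\pm=\operatorname{sign}(s_t-s_0)$,
$$\ell_{b,t}-\ell_{a,t'}=\pm\big(\eta|\tau(s_t)|+\eta^3\rho(s_t-s_0)\big)\,\sigma-\eta^3\rho(s_t-s_0)+O(h).$$
The bracket has a positive lower bound independent of $h$. So the rank is 3 and the solution has $|\sigma|\le1+O(h)$. Moreover
$$\sigma=\pm1+O(h)\quad\text{if }|s_t-s_0|\le1.\tag{5}$$

**(B)** *For every $b$ and $t$, the system*
$$\zeta=\ell_{b,t}(c)=\ell_{b,t+1}(c)=B_{b,t}(c)$$
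*has rank 3 and a solution with $c$ interior to $P_b$.*

For a regular step, (4) reduces it to a small perturbation of $\alpha_t(c-b)=\frac12$, $\alpha_{t+1}(c-b)=-\frac12$. So there is a solution within $\delta$ of $b+(-1)^tc^*$.

For a flip step it reduces to an $O(h)$-perturbation of $R_-=R_+=\beta$, that is, of
$$1-\nu+\eta\sigma=0,\qquad3\sigma+\nu=0.$$
These equations are independent and give $\nu=\frac3{3+\eta}<1$ and $\sigma=-\frac1{3+\eta}$. The solution is within $\delta$ of the midpoint of the flipped wall, and it is interior to $P_b$ by (U2).

**Step 6: no other needle of the rod is closer.** Let $(c,\zeta)$ be one of these solutions, and let $b$ be a rod involved in it. We claim that $t'\mapsto D_b(s_{t'})$ attains its minimum only at the index $t$ in case (A), and only at $t$ and $t+1$ in case (B).

Call *run* a maximal sequence of indices joined by regular steps. Along a run, $B_{b,t'}(c)$ increases with $t'$, by (1).

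- If $c$ is within $\delta$ of a midpoint, (U1) and (4) give $B_{b,t-1}(c)<\zeta<B_{b,t}(c)$, each inequality holding when the corresponding step is regular. In case (B) for a flip step, the same is true with $t+1$ in place of $t$.
- In case (B) for a regular step, $\zeta=B_{b,t}(c)$.

By (3), the claim therefore holds within the run of $t$, and within that of $t+1$ in case (B).

Next, every step has $B_{b,t'}(c)=s_{t'}+O(\eta)+O(h)$, while $\zeta=s_t+O(\eta)+O(h)$. So $D_b(s_{t'})$ increases as $s_{t'}$ moves away from $s_t$, once $|s_{t'}-s_t|\ge\frac14$. It remains to treat the indices with $|s_{t'}-s_t|\le\frac12$ that are separated from $t$ by a flip $s_0$ of $P_b$. We may assume that $(c,\zeta)$ is not the solution (B) of that flip step, since this case is already settled.

Put $y:=\zeta-K(c)$, and evaluate $R_\pm$ and $\beta$ at $c$. For $|s-s_0|<1$ one has $L_b=K+(s-s_0)+R_\pm$ and $z_b'=1$. By (2), on each side of $s_0$,
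$$D_b(s)=(s-s_0+R_\pm-y)^2+\text{const}_\pm ,$$
and the jump at $s_0$ is $4\eta^2(\beta-y)$.

Suppose that $s_t<s_0$. Then $y=s_t-s_0+R_-+O(h)\le R_-+O(h)$, and $D_b(s_0-)\ge D_b(s_t)-O(h^2)$. After the jump, $D_b$ can decrease by at most $((y-R_+)^+)^2$. Hence
$$D_b(s_{t'})-D_b(s_t)\ge4\eta^2(\beta-R_-)-((R_--R_+)^+)^2-O(h).\tag{6}$$
Symmetrically, if $s_t>s_0$,
$$D_b(s_{t'})-D_b(s_t)\ge4\eta^2(R_+-\beta)-((R_--R_+)^+)^2-O(h).\tag{7}$$

There are two cases.

- The point $c$ is within $\delta$ of $b\pm c^*$ or of the midpoint of another wall of $P_b$. By (U2), $1-\nu(c)$ has a positive lower bound independent of $\eta$. So $\beta-R_-$ and $R_+-\beta$ are both at least a positive multiple of $\eta^2$, and (6) and (7) are positive for small $h$.
- The point $c$ is a solution (A) on the flipped wall. Then $\nu=1$ and (5) applies. Up to $O(h)$, the triple $(R_-,R_+,\beta)$ equals $(0,-2\eta^3,\eta^3)$ if $s_t<s_0$, and $(-2\eta^3,0,-5\eta^3)$ if $s_t>s_0$. The bounds (6) and (7) become $4\eta^5-4\eta^6-O(h)$ and $20\eta^5-4\eta^6-O(h)$. Both are positive for small $h$.

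This proves the claim.

**Step 7: the needles.** Fix $\eta$ and $h$, and set
$$p_{b,t}:=\big(b+\varepsilon^2\xi_b(s_t),\ \varepsilon z_b(s_t)\big),\qquad u_{b,t}:=(-\varepsilon\nabla\ell_{b,t},\ 1).$$
For small $\varepsilon$ these points are distinct. The family is invariant under $3\Lambda$ and, since $T/h$ is even, under the vertical translation of length $\varepsilon T$. If $\varepsilon/\sqrt d$ is rational, all these periods lie in $\mathbb Q^d$. This gives (a), with $h_0=\varepsilon h$.

For $w=(c,\varepsilon\zeta)$ one computes
$$\begin{aligned}(w-p_{b,t})\cdot u_{b,t}&=\varepsilon\,\big[\zeta-\ell_{b,t}(c)+\varepsilon^2\,\nabla\ell_{b,t}\cdot\xi_b(s_t)\big],\\ |w-p_{b,t}|^2&=|c-b|^2+\varepsilon^2D_b(s_t)+\varepsilon^4|\xi_b(s_t)|^2.\end{aligned}$$
Consider the three affine equations for the witness of a link. After division by suitable powers of $\varepsilon$, they converge as $\varepsilon\to0$ to the system (A) for needles on adjacent rods. By (3), they converge to the system (B) for consecutive needles of one rod. So for small $\varepsilon$ they have rank 3, which is the independence required in Definition 3, and they have a solution close to that of Step 5.

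The other points of the rods involved are strictly farther from this solution. This follows from Step 6, since $\xi_b$ is bounded and $D_b(s)\to\infty$ as $|s|\to\infty$. The points of the remaining rods are strictly farther too, because $c$ lies in none of their cells. There are finitely many orbits of links, so one $\varepsilon$ suits them all. This proves (b). □

## 4 A mathematical result on the string and the grid in the plane

We prove Theorem 1(b) and (c). Recall that when $d=2$ the segments joining strict neighbours are edges of the Delaunay graph. They form a plane graph: two of them meet only at a common end.

**Proof of Theorem 1(c):** A strictly organized state has $N=(n+1)^k$ vertices and at least $(\frac12\#S+o(1))N$ edges. For $d=1$ there are fewer than $N$ edges, which excludes $k\ge2$. For $d=2$ there are fewer than $3N$, which excludes $\#S>6$. For $d=2$ and $k\ge3$, the edges given by one minimal basis form a bipartite graph with $(k+o(1))N$ edges, while a planar bipartite graph has fewer than $2N$. □

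**Proof of Theorem 1(b):** For $d=1$ the strictly organized states are the strictly monotone ones, and the result is immediate. Let $d=2$.

**Step 1: limit shapes are limits of injective maps.** For $k=1$, the polygonal line through an organized state is simple and converges to $f$.

Let $k=2$. A constant map is a limit of injective maps, so we may assume that $f$ is not constant. Fix a square $G\subset(0,1)^2$, concentric with $[0,1]^2$, on which $f$ is not constant. Tile the plane by the lattice parallelograms of a minimal basis, and keep those that meet $nG$. The state $x^n$ maps the boundary of each of them onto a Jordan polygon, whose diameter tends to 0 uniformly.

Fix one parallelogram $\Pi$. For large $n$, the vertices that we have kept, other than those of $\Pi$, can be joined to each other in $\mathbf I_n$ by lattice paths avoiding $\Pi$: it suffices to go round $\Pi$. So their images all lie on the same side of the polygon of $\Pi$. This side is the outside, because the diameter of the set of these images does not tend to 0.

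Hence the interior of each polygon meets no other polygon, and these interiors are pairwise disjoint. By the Schoenflies theorem, $x^n$ extends to a continuous injection on $nG$ which maps each parallelogram into its closed polygon. After rescaling, these injections converge uniformly to $f$ on $G$. Compose with the homothety from $[0,1]^2$ onto $G$, and let $G$ increase to $[0,1]^2$.

**Step 2: reductions for the converse.** The limit shapes form a closed set, so it suffices to treat an injective $f$. By the Schoenflies theorem, $f$ extends to a homeomorphism of the plane. Deleting points preserves strict neighbours, so the case $k=1$ follows from the case $k=2$ by keeping one row.

Let $(e_1,e_2)$ be a minimal basis. If $\#S=6$, a change of signs puts the third pair of $S$ in the form $\pm e$, with $e=pe_1+qe_2$ and $p,q\ge1$. Then
$$e_1+e_2=\frac{e+(q-1)e_1+(p-1)e_2}{p+q-1}$$
is a convex combination of $e,e_1,e_2$. So $(e_1,e_1+e_2)$ is a minimal basis, and $e=e_1+e_2$. In all cases, $S\subset\{\pm e_1,\pm e_2,\pm e_3\}$ with $e_3:=-e_1-e_2$.

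Call a matrix $A$ *acute* if $Ae_i\cdot Ae_j<0$ for $i\ne j$. This means that the triangle with sides $Ae_1,Ae_2,Ae_3$ is acute. Such a matrix is invertible.

A homeomorphism of the plane is a locally uniform limit of diffeomorphisms [9]. By the disc theorem [10], the restriction of a diffeomorphism to a disc extends to a diffeomorphism that agrees, outside a compact set, with any given linear map of the same orientation. So we may assume that $f$ is the restriction of a diffeomorphism $\varphi$ which is linear and acute outside a compact set.

**Step 3: corrugation.**

**Lemma 3** *The map $\varphi$ is a uniform limit of diffeomorphisms $\psi$ which agree with $\varphi$ outside a compact set and whose differential is acute everywhere.*

We use the loop lemma of convex integration [7], in the following special case of [8, Proposition 3.1].

*Let $U\subset\mathbb C$ be open and connected, and let $Y\subset\mathbb R^2$ be compact. Let $g:\mathbb R^2\to\operatorname{conv}U$ and $g_0:\mathbb R^2\to U$ be smooth and equal near $Y$. Then there is a smooth map $\Gamma:\mathbb R^2\times\mathbb R/\mathbf Z\to U$ such that $\Gamma(u,\cdot)$ has mean $g(u)$ for every $u$, and is constant for $u$ near $Y$.*

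**Proof of the lemma:** Let $Z_3:=\{u:\ D\varphi\, e_1\cdot D\varphi\, e_2\ge0\}$, and define $Z_1,Z_2$ cyclically. These sets are compact. They are disjoint, since a nondegenerate triangle has at most one non-acute angle. Take disjoint compact neighbourhoods $W_j$ of the $Z_j$. We modify $\varphi$ in $W_3$; the other two sets are treated in the same way.

Identify the target plane with $\mathbb C$ and write
$$X:=-D\varphi\, e_3,\qquad D\varphi\, e_1=\lambda X,\qquad D\varphi\, e_2=(1-\lambda)X,$$
with the orientation chosen so that $\operatorname{Im}\lambda>0$. Near $W_3$, the function $\lambda$ takes its values in the half-strip
$$H:=\{0<\operatorname{Re}\lambda<1,\ \operatorname{Im}\lambda>0\}.$$
A point of $H$ gives an acute triangle exactly when it lies in
$$U:=\{\lambda\in H:\ |\lambda-\tfrac12|>\tfrac12\}.$$
The set $U$ is open, connected and stable under upward translations. Its convex hull is the whole of $H$, since each horizontal segment across $H$ lies in $U$ near both of its ends.

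As $H$ is convex, there is a smooth $g:\mathbb R^2\to H$ equal to $\lambda$ near $W_3$. The closed set $\{g\notin U\}$ misses $Y:=\partial W_3$. Take a smooth function $\kappa\ge0$ equal to 1 on that set and to 0 near $Y$. The loop lemma applies with $g_0:=g+\mathrm i\kappa$.

Let $l$ be the linear form with $l(e_1)=1$ and $l(e_3)=0$. On $W_3$ set
$$\psi(u):=\varphi(u)+\frac{X(u)}N\int_0^{Nl(u)}\big(\Gamma(u,t)-\lambda(u)\big)\,dt.$$
The integrand vanishes near $\partial W_3$. It is periodic in $t$ with mean zero, and so are its derivatives in $u$. Hence $\psi=\varphi+O(1/N)$, and
$$D\psi\, e_3=-X+O(1/N),\qquad D\psi\, e_1=\Gamma(u,Nl(u))\,X+O(1/N).$$
On $W_3$ the loops stay in a compact subset of $U$, so $D\psi$ is acute there for large $N$.

After the three modifications, $\psi$ is a proper local diffeomorphism of the plane, hence a diffeomorphism. □

**Step 4: sampling.** Set $x_i:=\psi(i/n)$ for $i\in\mathbf Z^2$, and let $e\in\{e_1,e_2,e_3\}$. The midpoint of $x_i$ and $x_{i+e}$ is a witness as soon as
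$$(x_{i+j}-x_i)\cdot(x_{i+j}-x_{i+e})>0\quad\text{for all } j\ne0,e.$$
Since $\psi$ is bi-Lipschitz, this holds for all $j$ outside a finite set independent of $i$ and $n$. For the remaining $j$, the left-hand side equals
$$n^{-2}\big(Aj\cdot A(j-e)+O(1/n)\big),\qquad A:=D\psi(i/n).$$
The matrix $A$ ranges over a compact set of acute matrices, so by Lemma 1(a) the main term has a positive lower bound. Thus $x$ restricted to $\mathbf I_n$ is strictly organized for all large $n$. Each $\psi$ is therefore a limit shape, and so is $f$. □

## 5 Some examples and remarks

**The 26 neighbour grid.** Apply Theorem 2 to $\mathbf Z^3$ with $r=\sqrt3$. We obtain a periodic state, at bounded distance from the regular grid, in which every cell shares a facet with those of its 26 lattice neighbours. The same holds for any finite range. So the geometric obstruction to optimal organization disappears from dimension 3 on.

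**A folded cube.** The map $u\mapsto(|2u_1-1|,u_2,u_3)$ folds the cube in two. It is nevertheless within $O(1/n)$ of states that are strictly organized for the $\ell^\infty$-norm. The witnesses are close to the units. Hence, for a map with values in the interior of the stimuli space, the conclusion of Theorem 1(a) remains true when the cells are restricted to that space.

**The order of the displacement.** The bound $Cr$ of Theorem 2 has the right order, since $C\ge\frac14$ is necessary. Indeed, let $(y_i)$ be a very fine grid containing two points at distance $r$. An empty ball through their images has radius at least $(\frac12-C)r$. If $C<\frac14$, it contains the closed $Cr$-ball around some $y_l$, hence the point $x_l$, a contradiction.

**What is not proved.** The constant $C(d)$ is not explicit, and the cells that we build are very thin. We do not claim that the Kohonen algorithm converges to such states. What Theorem 1 shows is that, for $d\ge3$, Voronoï organization alone gives no information on the limit shape, whereas for $d\le2$ its strict form forces that shape to be a limit of embeddings. Note also that, in the plane, the hexagonal Voronoï topology allows every homeomorphism, in contrast with the conformal rigidity of hexagonal circle packings [1].

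## References

[1] B. Rodin, D. Sullivan, The convergence of circle packings to the Riemann mapping, *J. Differential Geom.*, 26, 1987, pp. 349-360.

[2] J.H. Conway, N.J.A. Sloane, Low-dimensional lattices VI: Voronoi reduction of three-dimensional lattices, *Proc. Roy. Soc. London A*, 436, 1992, pp. 55-68.

[3] M. Cottrell, J.-C. Fort, G. Pagès, Theoretical aspects of the SOM algorithm, *Neurocomputing*, 21, 1998, pp. 119-138.

[4] A.K. Dewdney, J.K. Vranch, A convex partition of $\mathbb R^3$ with applications to Crum's problem and Knuth's post-office problem, *Utilitas Math.*, 12, 1977, pp. 193-199.

[5] J. Erickson, Arbitrarily large neighborly families of congruent symmetric convex 3-polytopes, arXiv:math/0106095, 2001.

[6] J.-C. Fort, G. Pagès, About the Kohonen algorithm: strong or weak self-organization?, *Proc. ESANN'95*, D-Facto, Brussels, 1995, pp. 9-14.

[7] M. Gromov, *Partial Differential Relations*, Springer, 1986.

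[8] P. Massot, F. van Doorn, O. Nash, Formalising the $h$-principle and sphere eversion, arXiv:2210.07746, 2022.

[9] J. Munkres, Obstructions to the smoothing of piecewise-differentiable homeomorphisms, *Ann. of Math.*, 72, 1960, pp. 521-554.

[10] R. Palais, Extending diffeomorphisms, *Proc. Amer. Math. Soc.*, 11, 1960, pp. 274-277.

[11] R. Seidel, Exact upper bounds for the number of faces in $d$-dimensional Voronoi diagrams, *Applied Geometry and Discrete Mathematics: The Victor Klee Festschrift*, AMS, 1991, pp. 517-530.

[12] H. Tietze, Über das Problem der Nachbargebiete im Raum, *Monatsh. Math. Phys.*, 16, 1905, pp. 211-216.

[13] Th. Villmann, R. Der, Th. Martinetz, A novel approach to measure the topology preservation of feature maps, *Proc. ICANN 94*, Springer, 1994, pp. 298-301.
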